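# Hardness of Approximation for Row-Constrained Synthesis of Unequal Strands and for the Preemptive Two-Machine Job Shop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In row-constrained DNA synthesis, at most one strand of a row may append a symbol in each cycle. Moav, Gabrys and Yaakobi asked for the optimal completion time of $k$ given strands and computed it for $k=2$. We study the worst-case approximability of this problem when $k$ is part of the input and the alphabet is fixed. If the strands have equal lengths and the synthesis sequence is the standard periodic one, there is a polynomial-time approximation scheme. Unless P = NP, neither condition can be dropped, even for binary strands. If one strand may be longer than the others, every constant ratio below $1+1/(8e)\approx1.046$ is NP-hard to achieve. If the lengths are equal but the synthesis sequence is part of the input, the same holds below $1+1/(12e)$. The reduction also shows that the preemptive job shop with two machines is NP-hard to approximate within any constant below $1+1/(8e)$. Mastrolilli and Svensson had excluded an approximation scheme for three machines, under a stronger assumption, which left two machines as the only open case.

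## I. Introduction

Synthesis accounts for much of the cost of storing data in DNA. A synthesizer offers one symbol per cycle, following a synthesis sequence, and selected strands append that symbol. In dense arrays, neighboring sites interfere with each other. Moav, Gabrys and Yaakobi [1], [2] model this by allowing only one strand in each row to advance per cycle, so the strands of a row compete for cycles.

Their second problem [1, Problem 2] is to find the length of an optimal schedule for $k$ given strands of length $L$. They solve it for two strands by dynamic programming. The method extends to $k$ strands, but its running time is exponential in $k$. Since a row may hold many strands, it is natural to ask whether a nearly optimal schedule can be found in polynomial time.

In Section III we show that it can, provided the lengths are equal and the synthesis sequence is $(0,1,\ldots,q-1,0,1,\ldots)$. This follows from known scheduling techniques. Our main result, stated in Section IV, is that without either condition there is no polynomial-time approximation scheme (PTAS) unless P = NP. It holds already for the binary alphabet. These are worst-case statements, in which $k$ grows with the input.

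Binary synthesis is closely related to the preemptive two-machine job shop, $J2|\mathrm{pmtn}|C_{\max}$, with the two symbols acting as machines. The best known ratio for that problem is just below $1.45$ [3]. Mastrolilli and Svensson [4] ruled out a PTAS for three machines with preemption, and for two machines without it, unless NP has quasi-polynomial algorithms. To our knowledge, a PTAS for two machines with preemption had not been ruled out under any standard assumption. We rule it out under P ≠ NP, with an explicit constant. The exact threshold, between $1+1/(8e)$ and $1.45$, remains open.

The difficulty is that many strands together are very flexible. Each can wait until its next symbol is needed, so they can jointly imitate almost any short pattern. A reduction must nevertheless give polynomially many pieces separate identities, using two symbols and polynomial length. We do this in two steps. The first enforces identities one digit at a time over a fixed alphabet, so that each digit reduces the number of strands that can interfere with the next. The second replaces each letter by two square waves, chosen so that no letter is coarser than another in both.

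Section II gives the model and earlier work. Sections III and IV contain the upper and lower bounds. The lower bounds rest on a theorem about interleavings, whose two steps occupy Sections V and VI. Two proofs are deferred to the Appendix. Table I lists the results.

**Table I.** Approximability for a fixed alphabet and an unbounded number of strands.

| Setting | Lengths | Synthesis sequence | Result | Proof |
|---|---|---|---|---|
| Any $q\ge2$ | Equal | $\mathbf p_q$ | PTAS | Theorem 1 |
| Any $q\ge2$ | All but one equal | $\mathbf p_q$ | NP-hard below $1+\frac1{8e}$ | Theorem 2(a) |
| Binary | Equal | Given, with runs of length at most 2 | NP-hard below $1+\frac1{12e}$ | Theorem 2(b) |
| Preemptive job shop, two machines | All but one equal | Not applicable | NP-hard below $1+\frac1{8e}$ | Theorem 3 |

## II. Definitions and Problem Statement

### A. Definitions and Preliminaries

Let $\Sigma_q=\{0,\ldots,q-1\}$, $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. A *run* of a word is a maximal interval of equal symbols. A word is an *interleaving* of $\mathbf x_1,\ldots,\mathbf x_k$ if its positions can be partitioned into $k$ subsequences that spell these words.

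**Definition 1.** Fix a synthesis sequence and strands $\mathbf x_1,\ldots,\mathbf x_k$ over $\Sigma_q$. In each time slot, a *schedule* either idles or advances one strand whose next symbol is the symbol of that slot. The least number of slots in which all strands can be completed is denoted by $T_*$.

Unless stated otherwise, the synthesis sequence is $\mathbf p_q=(0,1,\ldots,q-1,0,1,\ldots)$, and a *round* is one period of it. A binary synthesis sequence that is part of the input is given as a finite word, and is continued by $0101\cdots$.

We also regard a word of length $L$ as the real interval $[0,L]$, whose $i$-th unit subinterval carries the $i$-th symbol.

**Definition 2.** In the *preemptive two-machine job shop*, each job is a binary word that must be processed from left to right at unit speed, with arbitrary pauses. The symbol $\sigma$ is processed on machine $\sigma$. At any moment, a machine serves at most one job and a job uses at most one machine. The *makespan* is the time at which the last job finishes.

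This is $J2|\mathrm{pmtn}|C_{\max}$ with processing times in unary: the operations of a job are the runs of its word. We bound the idle time in both models by the following quantity.

**Definition 3.** Let $\mathbf z,\mathbf x_1,\ldots,\mathbf x_k$ be binary words. A *division* cuts each $\mathbf x_j$ into consecutive real intervals, possibly empty, and assigns them in order to the runs of $\mathbf z$, one per run. Consider a run of length $\ell$ with symbol $\sigma$. Let $\mu^+$ and $\mu^-$ be the total amounts of $\sigma$ and of $1-\sigma$ assigned to it. The *deficit* of the run is
$$(\ell-\mu^++\mu^-)_+ .$$
The deficit $\Delta$ of the division is the sum over all runs.

**Example 1.** Let $\mathbf z=0011$. For $\mathbf x_1=\mathbf x_2=01$, cutting both strands in the middle gives $\Delta=0$. For $\mathbf x_1=\mathbf x_2=10$, every division has $\mu^+\le\mu^-$ in both runs, so $\Delta\ge4$.

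### B. Problem Statement

**Problem 1.** For fixed $q$, determine the ratios within which $T_*$ can be approximated in time polynomial in the length of the input.

**Problem 2.** Determine whether the preemptive two-machine job shop has a PTAS.

### C. Previous Work

The array model was introduced in [2]. The work [1] bounds the expected completion time of two random strands and gives an $O(qL^2)$ algorithm for two fixed strands.

Deciding whether a word is an interleaving of given words is NP-complete, even over two letters [5]. Amarilli and Paperman [6] proved the same when the target is $0101\cdots01$, so computing $T_*$ exactly is NP-hard for binary strands of arbitrary lengths. They add one long word that forces a pattern on the others, and our long strand plays the same role. These results concern exact solutions only.

The preemptive two-machine job shop is strongly NP-hard [7]. Sevastianov and Woeginger [8] gave a $3/2$-approximation. Bansal, Kimbrel and Sviridenko [3] improved the ratio to below $1.45$, using a string matching problem between one long job and the remaining jobs. The closest lower bounds are those of [4], quoted above.

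Several of our ingredients come from earlier work. Jobs with widely separated frequencies are used in [9] and [4], and similar oscillating words appear in deletion codes [10]. Graphs of polynomials are a standard family of sets with small intersections [11]. Lemma 2 is a form of Feige's coverage construction [12], applied to 3-coloring as in Khot, Lipton, Markakis and Mehta [13]. The new ingredients are Lemma 1 and the encoding of Section VI.

## III. Upper Bound for Strands of Equal Length

Few strands can be handled exactly. For many strands, random delays nearly attain the bound given by the most frequent symbol. The argument adapts [3], [14].

**Theorem 1.** *Fix $q$ and $\varepsilon>0$. For strands of a common length $L$ and the sequence $\mathbf p_q$, a schedule of length at most $(1+\varepsilon)T_*$ can be found in deterministic polynomial time.*

*Proof:* Choose $0<\eta<1$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. If $k\le2q^2/\eta^3$, the dynamic program of [1], extended to $q(L+1)^k$ states, is exact and polynomial.

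Otherwise, let $C\ge kL/q\ge1/\eta$ be the total number of occurrences of the most frequent symbol. Then $T_*\ge q(C-1)\ge(1-\eta)qC$. Let $H$ be a power of two in $[L/\eta,2L/\eta]$. Give the strands pairwise independent delays $d_j$, uniform in $[H]$, and put the $i$-th symbol of strand $j$ in batch $d_j+i$.

There are at most $(1+\eta)H$ batches, and we synthesize them in order. A batch has at most one symbol from each strand. It can therefore be completed in $\max_\sigma Y_\sigma$ rounds, where $Y_\sigma$ counts its symbols equal to $\sigma$. Each $Y_\sigma$ has mean and variance at most $\mu=C/H$, and $\mu\ge k\eta/(2q)\ge q/\eta^2$. Hence
$$\mathbb E\big[\max_\sigma Y_\sigma\big]\le\mu+\sqrt{q\mu}\le(1+\eta)\mu .$$
The expected length is at most $(1+\eta)^2qC$. A pairwise independent sample space of size polynomial in $k$ and $H$ exists, and we try all of its points. ∎

## IV. Lower Bounds on the Approximation Ratio

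We now state the main results.

**Theorem 2.**

*(a) For every fixed $q\ge2$, approximating $T_*$ under $\mathbf p_q$ within any constant below $1+1/(8e)$ is NP-hard. This holds even if all strands but one have the same length.*

*(b) For binary strands of a common length and a synthesis sequence that is part of the input, approximating $T_*$ within any constant below $1+1/(12e)$ is NP-hard. This holds even if the sequence has no run longer than two.*

**Theorem 3.** *Approximating the optimal makespan of the preemptive two-machine job shop within any constant below $1+1/(8e)$ is NP-hard. This holds with unary processing times, whether preemption is allowed at all times or only at integer times.*

Both follow from one statement about interleavings, which is proved in Section VI.

**Theorem 4.** *Fix $\varepsilon>0$. The input consists of binary words $\mathbf x_1,\ldots,\mathbf x_k$ of a common even length $L$, and a binary word $\mathbf z$ of length $n=kL$ with at most $\varepsilon n/k$ runs. It is NP-hard to distinguish between the following cases.*

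- *Yes: $\mathbf z$ is an interleaving of $\mathbf x_1,\ldots,\mathbf x_k$.*
- *No: every division has deficit $\Delta\ge\left(\frac1{4e}-\varepsilon\right)n$.*

In each of the next two proofs we apply Theorem 4 with a sufficiently small $\varepsilon$.

*Proof of Theorem 3:* The jobs are $\mathbf x_1,\ldots,\mathbf x_k$ and the bitwise complement $\mathbf x_0$ of $\mathbf z$. In the Yes case, the $t$-th time unit processes the $t$-th symbol of $\mathbf x_0$ together with the symbol that occupies position $t$ of the interleaving. The makespan is $n$.

In the No case, take a schedule of makespan $C$. Cut $[0,C]$ whenever $\mathbf x_0$ completes a run other than its last. This gives one time interval for each run of $\mathbf z$, and hence a division. In the interval of a run with symbol $\sigma$, machine $1-\sigma$ works for time $\ell+\mu^-$, while machine $\sigma$ works for time $\mu^+$. So machine $\sigma$ idles for at least the deficit of the run. The total work is $2n$, which gives $2C\ge2n+\Delta$. Thus $C\ge\left(1+\frac1{8e}-\varepsilon\right)n$. ∎

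*Proof of Theorem 2:* (a) Use the same words $\mathbf x_0,\ldots,\mathbf x_k$. In the Yes case, each time unit above becomes one round, so $T_*\le qn$.

In the No case, first let $q=2$, and cut an optimal schedule as before. The interval of a run with symbol $\sigma$ has at least $\ell+\mu^-$ slots with symbol $1-\sigma$. It therefore has at least $\ell+\mu^--1$ slots with symbol $\sigma$, of which $\mu^+$ are used. Summing the idle slots over all runs gives
$$T_*\ge2n+\Delta-\varepsilon n\ge2n\left(1+\tfrac1{8e}-\varepsilon\right).$$
For $q>2$, deleting all slots with symbols other than $0$ and $1$ leaves a binary schedule of length at most $2\lceil T_*/q\rceil$. Since $n\ge1/\varepsilon$, we get $T_*\ge qn\left(1+\frac1{8e}-2\varepsilon\right)$.

(b) Form the synthesis sequence by inserting $01$ after every symbol of $\mathbf z$. It has no run longer than two. The strands are $\mathbf x_1,\ldots,\mathbf x_k$ and $2k$ copies of $(01)^{L/2}$, of total length $3n$. In the Yes case, $T_*=3n$.

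In the No case, cut time between the images of consecutive runs of $\mathbf z$, and let the last interval end at $T_*$. In the interval of a run with symbol $\sigma$, the slots with symbol $\sigma$ outnumber the others by at least $\ell-1$. Each alternating strand uses at most one more $\sigma$ than $1-\sigma$ there. So at least $\ell-\mu^++\mu^--1-2k$ slots are idle. Summing gives $T_*\ge3n+\Delta-3\varepsilon n\ge3n\left(1+\frac1{12e}-2\varepsilon\right)$. ∎

## V. Interleavings over a Fixed Alphabet

We first prove an analogue of Theorem 4 over a large fixed alphabet. Each letter will later become a long binary word, which a schedule may split. We therefore allow fractional matchings.

**Definition 4.** An *alignment* of strands $\mathbf y_1,\ldots,\mathbf y_k$ to a word $\mathbf u$ gives a weight $\omega(s,t)\ge0$ to every position $s$ of a strand and every position $t$ of $\mathbf u$, subject to three conditions.

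1. If $\omega(s,t)>0$, then $s$ and $t$ carry the same letter.
2. For every $s$, $\sum_t\omega(s,t)\le1$.
3. If $s$ strictly precedes $s'$ in one strand, $\omega(s,t)>0$ and $\omega(s',t')>0$, then $t\le t'$.

Its *shortfall* is $\sum_t\big(1-\sum_s\omega(s,t)\big)_+$.

### A. Words with Owners

The next lemma builds a word whose positions are divided among many owners. Although the alphabet is fixed, almost no weight can pass from one owner to another.

**Lemma 1.** *For all $\delta>0$ and $D\ge1$ there is a finite alphabet $\Gamma$ with the following property. Given $N_0$, one can construct in time polynomial in $N_0$ a positive multiple $N$ of $N_0$, a word $Z$ over $\Gamma$, and an owner in $[N]$ for each position of $Z$. All owners have equally many positions. Let $X_c$ be the subsequence owned by $c$.*

*Suppose $\mathbf u$ is a concatenation of copies of $Z$, and each $\mathbf y_j$ is a concatenation of words $X_c$, with owners inherited. Suppose each $c$ is used at most $D$ times in total, and $\sum_j|\mathbf y_j|\le|\mathbf u|$. Then, in every alignment, the pairs with different owners have total weight at most $\delta|\mathbf u|$.*

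We describe the construction, state the main estimate, and then prove the lemma.

*Positions.* Fix a power of two $P\ge2$ with $(28+4D)/P\le\delta$. Let $J\ge2$ be the least power of two with $P^{J^2}\ge N_0$, and put
$$g=P^J,\qquad G=g^5,\qquad M=g^J .$$
Then $M\le\max\{P^4,N_0^4\}$. We first define a word $Z^+$ of length $M^{16}$. Its positions are the tuples
$$(c_1,b_1,c_2,b_2,\ldots,c_J,b_J,b_{J+1},\ldots,b_{3J}),\qquad 0\le c_i<g,\quad 0\le b_i<G,$$
in lexicographic order. The owner of a position is $(c_1,\ldots,c_J)$. The digits $b_i$ are counters.

*Letters.* A *dyadic interval* is a set $I=\{a+1,\ldots,a+m\}\subseteq[J]$, where $m$ is a power of two and $m$ divides $a$. Let $P_m=P^{J/m}$, and identify $\{0,\ldots,P_m-1\}$ with the field $\mathbb F_{P_m}$ by any bijection. Every position receives a label $\alpha_I\in\mathbb F_{P_m}^2$, defined recursively.

- If $m=1$, then $\alpha_I=(c_{a+1},0)$.
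- If $m\ge2$, let $\beta_I$ be the pair of labels of the two halves of $I$. It lies in a set of size $P_{m/2}^4=P_m^8$. Fix a bijection $\beta\mapsto F_\beta$ from this set to the polynomials of degree at most $7$ over $\mathbb F_{P_m}$. Set
$$\alpha_I=\big(\xi,F_{\beta_I}(\xi)\big),\qquad \xi=b_{a+3m}\bmod P_m .$$

The letter at a position is $\alpha_{[J]}$, so $\Gamma=\mathbb F_P^2$. By induction on $m$, the label $\alpha_I$ is determined by the $c_i$ with $i\in I$ and by $b_1,\ldots,b_{a+3m}$. Applying this to the two halves of $I$ gives
$$\beta_I\text{ is determined by }(c_i)_{i\in I}\text{ and }b_1,\ldots,b_{a+2m}.\tag{1}$$

Let $N$ be the largest multiple of $N_0$ that is at most $M$, so that $N\ge M/2$. The word $Z$ is obtained from $Z^+$ by keeping the positions of any $N$ owners. All of this takes time polynomial in $M$.

Positions of $\mathbf u$ and of the strands inherit their digits and labels. For $m\ge2$, call a pair $(s,t)$ *$I$-bad* if $s$ and $t$ agree on $c_1,\ldots,c_a$ and on $\alpha_I$, but disagree on $\beta_I$.

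**Claim 1.** *Under the hypotheses of Lemma 1, the $I$-bad pairs have total weight at most $(7/P_m+4D/g)\,|\mathbf u|$.*

Here is the idea; the proof is in the Appendix. Two distinct polynomials $F_\beta$ agree in at most seven points. So a long stretch of a strand with the wrong $\beta_I$ rarely has a usable $\alpha_I$. Short stretches can escape this argument, and many strands could supply them. However, only owners with the correct digits $c_1,\ldots,c_a$ count, and there are too few of those.

*Proof of Lemma 1:* Let $\omega(s,t)>0$, suppose the owners differ, and let $i$ be the first index at which they do. Consider the dyadic intervals containing $i$. The labels of $s$ and $t$ agree at $[J]$ and disagree at $\{i\}$. So for one of these intervals $I$, they agree at $I$ and disagree at a half of $I$. Since $a<i$, the pair is $I$-bad.

There are $J/m$ dyadic intervals of size $m$, and fewer than $J$ of size at least two. By Claim 1, the weight in question, divided by $|\mathbf u|$, is at most
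$$7\sum_{j\ge1}\frac j{P^j}+\frac{4DJ}{P^J}\le\frac{28+4D}{P}\le\delta .\qquad∎$$

### B. Encoding a Hypergraph

We reduce from the following problem. Repeated hyperedges are allowed.

**Lemma 2.** *For every $\varepsilon>0$ there are $K$ and $d$ such that it is NP-hard to distinguish between the following cases for a $K$-uniform, $d$-regular hypergraph.*

- *Yes: the vertices can be colored with $K$ colors so that every hyperedge contains every color.*
- *No: every set containing a fraction $\theta$ of the vertices is disjoint from at least a fraction $(2-K\theta)/e-\varepsilon$ of the hyperedges.*

The proof follows [12], [13]. Since we need this exact form, it is given in the Appendix. The bound in the No case is affine in $\theta$, so both cases are preserved by taking disjoint copies.

**Proposition 1.** *For every $\varepsilon>0$ there is a finite alphabet over which the following is NP-hard. Given strands $\mathbf y_1,\ldots,\mathbf y_k$ of a common length and a word $\mathbf u$ with $|\mathbf u|=\sum_j|\mathbf y_j|$, distinguish between two cases.*

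- *Yes: $\mathbf u$ is an interleaving of the strands.*
- *No: every alignment has shortfall at least $(1/e-3\varepsilon)|\mathbf u|$.*

*Proof:* Take an instance of Lemma 2 with $N_0$ hyperedges. Put $\Phi=Kd$ and $R=\lceil K/\varepsilon\rceil$. Apply Lemma 1 with $\delta=\varepsilon$ and $D=KR\Phi$.

*Construction.* Each hyperedge meets fewer than $\Phi$ others. So we can greedily give each hyperedge $f$ a *phase* $\varphi(f)\in[\Phi]$, with different phases for intersecting hyperedges. Take $\Phi$ disjoint copies of the hypergraph, with the phases shifted cyclically, and then $N/N_0$ copies of the result. Every phase now has exactly $N$ hyperedges. Number them by $c(f)\in[N]$.

The alphabet is $\Gamma\times[R]\times[\Phi]$. Write $Z^{\rho,\varphi}$ and $X_c^{\rho,\varphi}$ for $Z$ and $X_c$ with the tag $(\rho,\varphi)$ attached to every letter. With products denoting concatenation, define $\mathbf u$, and one strand for each vertex $v$, by
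$$\mathbf u=\Big(\prod_{\rho=1}^R\prod_{\varphi=1}^{\Phi}Z^{\rho,\varphi}\Big)^K,\qquad \mathbf y_v=\prod_{\rho=1}^R\ \prod_{f\ni v}X_{c(f)}^{\rho,\varphi(f)} .$$
The hyperedges containing $v$ are taken in increasing order of phase. The strands have equal lengths, their total length is $|\mathbf u|$, and each $c$ is used exactly $D$ times.

Call the $K$ identical parts of $\mathbf u$ *epochs*, and call $\rho$ the *slice* of a position. A position *belongs* to the hyperedge determined by its phase and its owner. Within each slice of each epoch, equally many positions belong to every hyperedge.

*Yes case.* If $v$ has color $a$, place $\mathbf y_v$ on the positions of epoch $a$ that belong to hyperedges containing $v$. These positions spell $\mathbf y_v$. Each hyperedge has exactly one vertex of each color, so every position is used exactly once.

*No case.* Fix an alignment. Let $S_{\rho,a}$ be the set of vertices whose strands send positive weight to slice $\rho$ of epoch $a$, and let $\theta_{\rho,a}$ be its density. Tags must agree, so this weight comes from slice $\rho$ of the strand.

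By condition 3 of Definition 4, if $v\in S_{\rho,a}\cap S_{\rho',a'}$ and $\rho<\rho'$, then $a\le a'$. Hence each vertex lies in at most $R+K-1$ of the $RK$ sets. The average of $K\theta_{\rho,a}$ is therefore at most $1+\varepsilon$.

Call a position in slice $\rho$ of epoch $a$ *missed* if its hyperedge is disjoint from $S_{\rho,a}$. By Lemma 2, the fraction of missed positions is at least $(1-\varepsilon)/e-\varepsilon\ge1/e-2\varepsilon$.

A missed position receives weight only from positions with a different owner, because equal tags and equal owners imply equal hyperedges. Erasing the tags preserves the alignment, so Lemma 1 bounds this weight by $\varepsilon|\mathbf u|$. The shortfall is thus at least $(1/e-3\varepsilon)|\mathbf u|$. ∎

## VI. The Binary Case

It remains to encode the alphabet of Proposition 1, which we rename $[Q]$, in binary. Short runs cannot fill a long run without also bringing the opposite symbol. Long runs, on the other hand, can fill short ones. One run length per letter would therefore not suffice, since each letter could be served by the next coarser one. We give each letter two run lengths, ordered in opposite directions.

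Let $0<\varepsilon<1$, $A=\lceil k/\varepsilon\rceil$ and $B=2A^{2Q}$. For $i\in[2Q]$, let $W_i$ be the word of length $B$ that repeats $0^{A^i}1^{A^i}$. For $\gamma\in[Q]$, define
$$\psi(\gamma)=\big(W_{Q+\gamma}\,W_{Q+1-\gamma}\big)^A .$$
This word has length $\Lambda=2AB$. It consists of $A$ *cells*, each with a *coarse half* $W_{Q+\gamma}$ and a *fine half* $W_{Q+1-\gamma}$. We extend $\psi$ to words by concatenation.

**Example 2.** For $Q=2$, the runs of $\psi(1)$ have lengths $A^3$ and $A^2$, and those of $\psi(2)$ have lengths $A^4$ and $A$. No part of $\psi(1)$ can fill the coarse halves of $\psi(2)$. The fine halves of $\psi(2)$ can fill no part of $\psi(1)$.

**Lemma 3.** *Let $\mathbf u,\mathbf y_1,\ldots,\mathbf y_k$ be words over $[Q]$ with $|\mathbf u|=\sum_j|\mathbf y_j|$. Put $\mathbf z=\psi(\mathbf u)$ and $\mathbf x_j=\psi(\mathbf y_j)$. If some division has deficit $\Delta$, then some alignment of $\mathbf y_1,\ldots,\mathbf y_k$ to $\mathbf u$ has shortfall at most $4\Delta/\Lambda+8\varepsilon|\mathbf u|$.*

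*Proof:* *A single run.* Call a point of a strand *$\ell$-long* if it lies in a run of length at least $\ell$. Consider a run of $\mathbf z$ of length $\ell$, which is a power of $A$.

Every strand is a concatenation of words $0^r1^r$ with $r$ a power of $A$, and $r<\ell$ implies $r\le\ell/A$. Such a word contributes nothing to $\mu^+-\mu^-$ if it is assigned to the run entirely. At most two per strand are assigned partly, and each contributes at most $r$. So the points that are not $\ell$-long contribute at most $2k\ell/A\le2\varepsilon\ell$. It follows that
$$\text{the $\ell$-long amount assigned to the run is at least }(1-2\varepsilon)\ell\text{ minus its deficit.}\tag{2}$$

*A single letter.* Fix a position $t$ of $\mathbf u$, with letter $\gamma$, and consider its image in $\mathbf z$. Let $\delta_t\Lambda$ be the total deficit of the runs of this image. Let $v_<\Lambda$, $v_=\Lambda$ and $v_>\Lambda$ be the amounts assigned to these runs from images of letters smaller than, equal to and larger than $\gamma$. Put $v=v_<+v_=+v_>$.

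Each strand contributes one interval to the image, so at most $2k$ cells are assigned to it partly. In each such cell, the coarse amount assigned differs from half the total amount assigned by at most $B/2$. Hence, for any set of letters, the coarse and the fine amounts coming from that set each equal half of its total, up to an error of $kB\le\varepsilon\Lambda/2$.

First sum (2) over the runs in the coarse halves of the image. Their total length is $\Lambda/2$, and each has length $A^{Q+\gamma}$. The $A^{Q+\gamma}$-long points are those in coarse halves of letters at least $\gamma$. Therefore
$$\frac{1-2\varepsilon}2-\delta_t\le\frac{v_=+v_>}2+\frac\varepsilon2 .$$
Rearranging, and noting that the right side below is nonnegative,
$$(1-v_=)_+\le v_>+2\delta_t+3\varepsilon.\tag{3}$$

Next sum (2) over all runs of the image. Each has length at least $A^{Q+1-\gamma}$. The fine halves of letters larger than $\gamma$ have shorter runs, so they do not count. Therefore
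$$1-2\varepsilon-\delta_t\le v-\frac{v_>}2+\frac\varepsilon2 ,$$
that is,
$$v_>\le2(v-1)+2\delta_t+5\varepsilon.\tag{4}$$

*Summation.* By (3) and (4),
$$(1-v_=)_+\le2(v-1)+4\delta_t+8\varepsilon .$$
The strands have the same total length as $\mathbf z$, so the terms $v-1$ sum to zero over $t$. Thus $\sum_t(1-v_=)_+\le4\Delta/\Lambda+8\varepsilon|\mathbf u|$.

If positions $s$ and $t$ carry the same letter, let $\omega(s,t)$ be the fraction of the image of $s$ that is assigned to the image of $t$. Otherwise let $\omega(s,t)=0$. A division preserves order, so $\omega$ is an alignment. At each $t$ we have $\sum_s\omega(s,t)=v_=$, which gives the stated shortfall. ∎

*Proof of Theorem 4:* Apply $\psi$ to an instance of Proposition 1. Since $Q$ depends only on $\varepsilon$, the length $\Lambda=4A^{2Q+1}$ is polynomial in $k$. The strands have a common even length. Every run of $\mathbf z$ has length at least $A$, so there are at most $\varepsilon n/k$ runs, where $n=\Lambda|\mathbf u|$.

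If $\mathbf u$ is an interleaving of the $\mathbf y_j$, then $\mathbf z$ is an interleaving of the $\mathbf x_j$. In the No case, Lemma 3 shows that every division satisfies
$$\frac{4\Delta}\Lambda+8\varepsilon|\mathbf u|\ge\Big(\frac1e-3\varepsilon\Big)|\mathbf u| .$$
Hence $\Delta\ge\left(\frac1{4e}-3\varepsilon\right)n$. Running the construction with $\varepsilon/3$ in place of $\varepsilon$ completes the proof. ∎

## Appendix

### Proof of Claim 1

Let $\mathbf u^+$ be obtained from $\mathbf u$ by replacing each copy of $Z$ by $Z^+$. Then $|\mathbf u^+|\le2|\mathbf u|$, and we regard $\omega$ as an alignment to $\mathbf u^+$. Fix $I=\{a+1,\ldots,a+m\}$ with $m\ge2$.

A *window* is a maximal set of positions in one copy of $Z^+$ that agree on all digits $b_i$ and $c_i$ with $i\le a+2m$. Windows are intervals of length at least
$$\ell_{\rm win}=g^{J-a-2m}\,G^{3J-a-2m}.$$
The digits $c_1,\ldots,c_a$ are constant on a window, and by (1) so is $\beta_I$.

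A *period* is a maximal set of positions in one occurrence of some $X_c$ in a strand that agree on $b_1,\ldots,b_{a+3m-1}$. Periods are intervals of length
$$\ell_{\rm per}=G^{3J-a-3m+1}.$$
By (1), $\beta_I$ is constant on a period. Since $P_m$ divides $G$, the first coordinate $\xi$ of $\alpha_I$ is equidistributed on it. Say that a period *feeds* a window if it sends positive weight to it.

*Periods that feed exactly one window.* Let $\beta$ and $\beta'$ be the values of $\beta_I$ on the period and on the window. A position of the period lies in an $I$-bad pair of positive weight only if $\beta\ne\beta'$ and $F_\beta(\xi)=F_{\beta'}(\xi)$. This holds for at most a fraction $7/P_m$ of its positions. Each position sends weight at most one, so these periods contribute at most $7|\mathbf u|/P_m$.

*Periods that feed several windows.* Fix a window and an occurrence of some $X_c$. Among the periods of this occurrence that feed the window, all but the first and the last feed no other window, by condition 3 of Definition 4. So the periods under consideration send weight at most $2\ell_{\rm per}$ from this occurrence to this window.

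An occurrence can form $I$-bad pairs with the window only if its owner begins with the digits $c_1,\ldots,c_a$ of the window. There are at most $Dg^{J-a}$ such occurrences. Summing over all windows, the contribution is at most
$$2Dg^{J-a}\,\frac{\ell_{\rm per}}{\ell_{\rm win}}\,|\mathbf u^+|=2Dg^{2m}G^{1-m}|\mathbf u^+|=2Dg^{5-3m}|\mathbf u^+|\le\frac{4D}g|\mathbf u| .\qquad∎$$

### Proof of Lemma 2

We use two published results.

- For some $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic [15].
- If a two-prover one-round game has value at most $1-\gamma$, then its $h$-fold parallel repetition has value at most $\vartheta^h$. Here $\vartheta<1$ depends only on $\gamma>0$ and the sizes of the answer sets [16].

*The game.* Given a 5-regular graph, choose a random edge and a random endpoint of it. One prover gives one of the six proper colorings of the edge, and the other colors the endpoint. They win if the answers agree. In the No case, the value is at most $1-\gamma_0/2$. Let $r=\max\{2,\lceil3/\varepsilon\rceil\}$, and choose a constant $h$ for which the repeated game has value at most $r^{-7}$ in the No case.

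In the repeated game, the first prover receives a tuple $u$ of $h$ edges and answers with one of $K=6^h$ *labels* $\lambda$. The second receives a tuple $w$ of endpoints, and we call $u$ and $w$ *neighbors*. Each $u$ has $2^h$ neighbors and each $w$ has $5^h$. A label $\lambda$ of $u$ induces an answer $\pi_{uw}(\lambda)\in[3]^h$, and every answer has $2^h$ preimages.

*The hypergraph.* The vertices are the pairs $(u,\lambda)$. There is one hyperedge for each $w$, each sequence $u_1,\ldots,u_r$ of neighbors of $w$, and each function $\eta:[3]^h\to[r]$. It is the set
$$\bigcup_{\kappa\in[3]^h}\big\{(u,\lambda):\ u=u_{\eta(\kappa)},\ \pi_{uw}(\lambda)=\kappa\big\}.$$
The union is disjoint, so the hyperedge has $3^h2^h=K$ vertices. Each vertex lies in exactly $d=2^h\,r^{3^h}\,5^{h(r-1)}$ hyperedges.

*Yes case.* A proper coloring $\chi$ gives a label $\chi(u)$ to each $u$ and an answer $\chi(w)$ to each $w$. The group $S_3^h$, of order $K$, permutes the colors in each coordinate and acts simply transitively on the labels of $u$. Give $(u,\lambda)$ the color $\tau\in S_3^h$ for which $\lambda=\tau\chi(u)$. Every hyperedge contains a vertex of color $\tau$, in the part indexed by $\kappa=\tau\chi(w)$.

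*No case.* Let $S$ have density $\theta$, and let $S_u=\{\lambda:(u,\lambda)\in S\}$. Choose a uniformly random hyperedge, and put
$$Y=\sum_{i=1}^r|S_{u_i}|,\qquad \Pi_i=\pi_{u_iw}(S_{u_i}).$$
Each $u_i$ is uniform, so $\mathbb E[Y]=rK\theta$. The hyperedge is disjoint from $S$ exactly when $\eta(\kappa)\ne i$ for all $i$ and all $\kappa\in\Pi_i$. If the sets $\Pi_i$ are pairwise disjoint, this has probability at least $(1-1/r)^Y$ over the choice of $\eta$.

We next bound the probability that they intersect. Let the first prover answer with a random element of $S_u$. Let the second choose a random neighbor $u'$ of $w$ and project a random element of $S_{u'}$. When a set is empty, the answer is arbitrary. For $i\ne j$, this strategy wins with probability at least
$$r^{-4}\Pr\big[\Pi_i\cap\Pi_j\ne\emptyset,\ Y\le r^2\big].$$
A union bound shows that the probability that $Y\le r^2$ and two of the sets intersect is at most $r^2\cdot r^4\cdot r^{-7}=1/r$. When $Y>r^2$, we have $(1-1/r)^Y\le e^{-r}\le1/r$. So the fraction of hyperedges disjoint from $S$ is at least $\mathbb E[(1-1/r)^Y]-2/r$.

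Finally,
$$\Big(1-\frac1r\Big)^Y\ge e^{-Y/(r-1)}\ge e^{-Y/r}-\frac{(Y/r)\,e^{-Y/r}}{r-1}\ge e^{-Y/r}-\frac1r ,$$
and $e^{-x}\ge(2-x)/e$ by convexity. The fraction is therefore at least $(2-K\theta)/e-3/r\ge(2-K\theta)/e-\varepsilon$. ∎

## References

[1] B. Moav, R. Gabrys, and E. Yaakobi, "Efficient synthesis for two-dimensional strand arrays with row constraints," arXiv:2601.07968, 2026.

[2] B. Moav, R. Gabrys, and E. Yaakobi, "Complex DNA synthesis sequences," arXiv:2510.21253, 2025.

[3] N. Bansal, T. Kimbrel, and M. Sviridenko, "Job shop scheduling with unit processing times," *Math. Oper. Res.*, vol. 31, 2006.

[4] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *J. ACM*, vol. 58, 2011.

[5] M. K. Warmuth and D. Haussler, "On the complexity of iterated shuffle," *J. Comput. Syst. Sci.*, vol. 28, 1984.

[6] A. Amarilli and C. Paperman, "Topological sorting with regular constraints," in *Proc. ICALP*, 2018.

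[7] J. K. Lenstra and A. H. G. Rinnooy Kan, "Computational complexity of discrete optimization problems," *Ann. Discrete Math.*, vol. 4, 1979.

[8] S. V. Sevastianov and G. J. Woeginger, "Makespan minimization in preemptive two machine job shops," *Computing*, vol. 60, 1998.

[9] U. Feige and C. Scheideler, "Improved bounds for acyclic job shop scheduling," *Combinatorica*, vol. 22, 2002.

[10] B. Bukh, V. Guruswami, and J. Håstad, "An improved bound on the fraction of correctable deletions," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, vol. 49, 1994.

[12] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[13] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

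[14] D. B. Shmoys, C. Stein, and J. Wein, "Improved approximation algorithms for shop scheduling problems," *SIAM J. Comput.*, vol. 23, 1994.

[15] U. Feige, M. M. Halldórsson, G. Kortsarz, and A. Srinivasan, "Approximating the domatic number," *SIAM J. Comput.*, vol. 32, 2002.

[16] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.
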